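# Distributionally Robust Reject Inference in High Dimensions: The Exact Value for Gaussian Covariates and Rare Defaults

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender sees repayment only on the loans it grants, so a shift in default probabilities changes both what it earns and what it learns. We determine the optimal worst-case discounted reward of such a lender when there are many covariates. The nominal model is logistic, with standard Gaussian covariates and an isotropic Gaussian prior. The dimension $d$ tends to infinity, the default rate tends to zero, and the effective horizon contains order $d$ defaults. In every period, an adversary who knows the true coefficients secretly changes the success probabilities, subject to a Kullback–Leibler budget averaged over applicants. We prove that the max–min value over all history-dependent policies converges to the solution of one explicit scalar differential equation. A policy using $O(d)$ operations per applicant comes arbitrarily close to this value. Whenever the value is positive, allowing only shifts that raise default probabilities strictly overstates it. We also find the budget at which lending becomes worthless even with known coefficients, and the sharp logarithmic cost of learning for a patient lender below that budget.

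## 1 Introduction

Reject inference is the problem of learning to decide when only accepted cases produce labels. Credit scoring is the standard example: a declined application never reveals whether the loan would have been repaid (Lakkaraju et al., 2017).

Distribution shift harms such a learner in two ways. It lowers the return on current loans, and it distorts the data from which the next scorecard is built. The learner is not told which shift has occurred, so it cannot simply correct its likelihood. A robust policy must account for both kinds of harm.

Earlier work treats parts of this problem. Wei (2021) gives the Bayes-optimal policy on a finite covariate space. Anonymous (2026) makes that dynamic program robust to a Kullback–Leibler (KL) ball at each covariate value, and names high-dimensional covariates as its first open direction. Both analyses handle each covariate value separately, which is impossible when every label informs a shared coefficient vector. Exact high-dimensional analyses of sequential learning assume that no adversary alters the labels (Singhvi et al., 2026; Cui et al., 2026). Robust bandit theory allows a hidden adversary, but gives orders of regret rather than the optimal value (Appel & Kosoy, 2025).

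In this paper, we solve the robust problem for logistic models with Gaussian covariates and an isotropic Gaussian prior, in the limit of many covariates and rare defaults. The adversary knows the coefficients, adapts to the history, and may use any function of the covariates within an averaged KL budget. Shifts can multiply default rates by constant factors. Theorem 1 shows that the value is determined by a scalar Bellman equation, whose state is the amount of risk that the scorecard does not yet explain. To our knowledge, this is the first exact value for a high-dimensional exploration problem with hidden adversarial shift.

There are two obstacles. First, the lender cannot observe the state. Theorem 2 shows that its own profit account supplies a valid substitute against every adversary. Second, an attack that depends on the true coefficients might reveal them. We construct a worst-case attack from which no policy can extract extra information to leading order, whatever its memory or computing power. This attack *lowers* the default probabilities of applicants whose hidden risk is highest. Proposition 3 shows that lowering some default probabilities is essential to the worst case, and Proposition 4 gives the resulting cost of learning.

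## 2 Robust Lending with Many Covariates under Reject Inference

### 2.1 Selective Labels and the Nominal Model

At times $t=0,1,\dots$, applicants arrive with independent covariates $X_t\sim N(0,I_d)$. The lender chooses $A_t\in\{0,1\}$ and earns $A_t(Y_t-c)$. The repayment indicator $Y_t$ is observed only if $A_t=1$. The history is $\mathcal H_t=(X_j,A_j,A_jY_j)_{j<t}$. A policy $\Pi$ assigns an acceptance probability $\Pi_t(x)$ as an arbitrary measurable function of $\mathcal H_t$ and $x$.

Fix known constants $b\in\mathbb R$, $\sigma>0$, $v_0\in(0,\sigma^2)$ and $\beta>0$, and write $r(v)=\sqrt{\sigma^2-v}$. The nominal success probability and the prior are
$$
\rho_\theta(x)=\frac1{1+\varepsilon\lambda_\theta(x)},\qquad \lambda_\theta(x)=e^{b+\langle\theta,x\rangle},\qquad \theta\sim N\big(r(v_0)m_0,\;v_0I_d/d\big).
$$
The known unit vector $m_0$ is the historical scorecard. Thus $|\theta|^2\approx\sigma^2$ is the variance of the log-odds, and $v_0$ is the part that $m_0$ leaves unexplained.

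The parameter $\varepsilon$ sets the scale of the default rate. We take
$$
c=1-\varepsilon,\qquad \Delta=\varepsilon/d,\qquad \gamma=e^{-\beta\Delta},\qquad R=\frac1d\sum_{t\ge0}\gamma^tA_t(Y_t-c).
$$
A loan breaks even at default probability $\varepsilon$. Learning and earning take place on the same time scale.

### 2.2 Ambiguity from Hidden Shifts

Let $D(q,\rho)$ be the KL divergence between Bernoulli laws, and fix $\eta>0$. Before $X_t$ arrives, an adversary who knows $\Pi$, $\theta$ and $\mathcal H_t$ chooses a function $q_t:\mathbb R^d\to[0,1]$ with
$$
\mathbb E_{X\sim N(0,I_d)}\,D\big(q_t(X),\rho_\theta(X)\big)\le\varepsilon\eta. \tag{1}
$$
The outcome is then drawn as $Y_t\sim\mathrm{Bern}(q_t(X_t))$. The function $q_t$ is never disclosed. The robust value is
$$
V_{d,\varepsilon}=\sup_\Pi\ \inf_{(q_t)}\ \mathbb E R .
$$

This ambiguity set differs from that of Anonymous (2026) in two respects. It is centered at the unknown nominal law rather than at the posterior mean, and its budget is shared across covariate values.

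Unless stated otherwise, limits are taken as $d\to\infty$ and $\varepsilon\to0$, with no relation between the two rates.

## 3 Robust Dynamic Programming in High Dimensions

### 3.1 A Scalar Bellman Characterization

Let $Z,G$ be independent standard normal variables. When the unexplained variance is $v$, the nominal index $\langle\theta,X\rangle$ has the form $r(v)Z+\sqrt v\,G$. Here $Z$ is the visible score and $G$ is the hidden risk. In units of $\varepsilon$, the nominal default rate at score $z$ is
$$
\bar\lambda(z)=e^{b+r(v)z+v/2}.
$$

A *profile* is a pair of functions $\ell(z)\ge0$ and $s(z)$. It describes the shifted default rate $\ell(Z)e^{s(Z)G-s(Z)^2/2}$, with level $\ell$ and slope $s$ in the hidden risk. Write $K(x,y)=x\log(x/y)-x+y$. The profile is *feasible* if
$$
\mathbb E\big[K(\ell,\bar\lambda)+\tfrac12\ell(\sqrt v-s)^2\big]\le\eta. \tag{2}
$$
For $v\in[0,\sigma^2)$ and a price of information $p\ge0$, define
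$$
H(v,p)=\min_{(\ell,s)\text{ feasible}}\mathbb E\big(1-\ell+p\,\ell s^2\big)^+,\qquad h(v)=H(v,0),\qquad h_0=h(0). \tag{3}
$$
The term $1-\ell$ is the margin on a loan. The term $\ell s^2$ is the rate at which such loans reduce $\log v$.

The minimizer is explicit. For $u\ge0$, put
$$
\varphi(u)=\exp\Big(u-\frac{pvu}{1+2pu}\Big),\qquad k(u)=u\varphi'(u)-\varphi(u)+1 .
$$
For $\tau'\in(0,\infty]$, let $u_{\tau'}(z)$ maximize $u-\bar\lambda(z)\varphi(u)$ over $0\le u\le\tau'$. Set
$$
\tau=\sup\{\tau':\mathbb E\,\bar\lambda\,k(u_{\tau'})\le\eta\},\qquad u=u_\tau,\qquad a=\frac u\tau,\qquad \ell=\bar\lambda\varphi(u),\qquad s=\frac{\sqrt v}{1+2pu}. \tag{4}
$$
Lemma 5 shows that this profile is optimal and that
$$
H(v,p)=\mathbb E\big(1-\bar\lambda(Z)\varphi'(\tau)\big)^+, \tag{5}
$$
with $H=0$ when $\tau=\infty$.

**Theorem 1 (Exact robust value).** *There is a unique continuous nonincreasing function $V:[0,\sigma^2)\to[0,\infty)$ with $V(0)=h_0/\beta$ that is continuously differentiable on $\{v>0:V(v)>0\}$ and satisfies there*
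$$
\beta V(v)=H\big(v,\,-vV'(v)\big). \tag{6}
$$
*In the model of Section 2, $V_{d,\varepsilon}\to V(v_0)$ as $d\to\infty$ and $\varepsilon\to0$.*

We write $p(v)=-vV'(v)$ where $V>0$, and $p(v)=0$ elsewhere. Equation (4) shows how the adversary divides its budget. It changes the default level by the factor $\varphi(u)$, and it divides the informative slope by $1+2pu$. The lender responds by accepting with probability $a(z)$, a continuous nonincreasing function of the risk score.

### 3.2 A Tractable Robust Policy

The lender does not know how much of its learning has been undone, so it cannot evaluate the state in (6). It keeps instead a target $W_t$ for its remaining reward, and acts as if the state were $V^{-1}(W_t)$.

Suppose $V(v_0)>0$, and choose a tolerance $\alpha\in(0,v_0)$ with $h(\alpha)>0$. The policy $\Pi^\alpha$ starts from $m_0$ and $W_0=V(v_0)$ and repeats four steps.

1. Put $\hat v=V^{-1}(W_t)$ and evaluate (4) at $(\hat v,p(\hat v))$. Accept with probability $a(z)$, where $z=\langle m_t,X_t\rangle$.
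2. If the applicant is accepted and defaults, let $m_{t+1}$ be the unit vector in the direction of
$$m_t+\frac{g(z)}{d}(X_t-zm_t),\qquad g=\frac{s\sqrt{\hat v}}{r(\hat v)}.$$
Otherwise let $m_{t+1}=m_t$.
3. Set $W_{t+1}=\gamma^{-1}\big(W_t-A_t(Y_t-c)/d\big)$.
4. If $W_{t+1}<W_0$, reset $(m_{t+1},W_{t+1})$ to $(m_0,W_0)$. If $W_{t+1}\ge V(\alpha)$, freeze the scorecard and use the rule $a$ for $(v,p)=(\alpha,0)$ from then on.

Each round takes $O(d)$ arithmetic operations, plus evaluations of scalar functions that do not depend on $d$ or $\varepsilon$. Let
$$
\Theta_d=\big\{\theta:\ \big||\theta|-\sigma\big|\le d^{-1/4},\ \ \langle\theta,m_0\rangle\ge r(v_0)-d^{-1/4}\big\}.
$$

**Theorem 2 (Guarantee on realized reward).** *For $v_0$ and $\alpha$ as above, the policy $\Pi^\alpha$ satisfies*
$$
\limsup\ \sup_{\theta\in\Theta_d}\ \sup_{(q_t)}\ \mathbb E\big[(V(v_0)-R)^+\mid\theta\big]\ \le\ \frac{h_0-h(\alpha)}\beta=O(\alpha).
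$$

The bound controls the shortfall of the realized reward, and it uses the prior only through $\Theta_d$. Note that losses increase $W_t$ and hence the lender's confidence in its scorecard. The reason is that defaults carry information, and budget spent on causing them cannot also be spent on corrupting it.

### 3.3 Stress Tests and the Cost of Learning

Stress tests usually move all success probabilities downward, as in the experiments of Anonymous (2026). Let $V^{\downarrow}_{d,\varepsilon}$ be the value when the adversary must obey both (1) and $q_t\le\rho_\theta$ pointwise.

**Proposition 3 (Deterioration is not the worst case).** *If $V(v_0)>0$, then $\liminf V^\downarrow_{d,\varepsilon}>V(v_0)$.*

The next result compares the limiting value with $h_0/\beta$, the value when nothing remains to be learned. Let $\Lambda=e^{b+\sigma Z}$ and
$$
\eta_c=\mathbb E\big[(\Lambda-1-\log\Lambda)\mathbf 1\{\Lambda<1\}\big].
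$$

**Proposition 4 (Critical budget and cost of learning).** *If $\eta\ge\eta_c$, then $V\equiv0$. If $\eta<\eta_c$, then $h_0>0$ and, as $\beta\to0$,*
$$
\frac{h_0}\beta-V(v_0)=(p^*+o(1))\log\frac1\beta .
$$
*With $u,\ell,\tau$ evaluated at $(v,p)=(0,0)$, the constant $p^*$ is the unique positive solution of*
$$
\mathbb E\Big[\ell\,\frac{2p^*u}{1+2p^*u}\Big]=\mathbb P(0<u<\tau).
$$

Thus, for $\eta<\eta_c$, a sufficiently patient lender profits from every initial state $v_0\in(0,\sigma^2)$. All proofs are in Appendix B.

## 4 Limitations and Conclusion

We have found the limiting value of robust reject inference against an informed and hidden adversary, together with nearly optimal strategies for both sides. The worst shift attacks the lender's information as well as its margin.

The results are asymptotic, and we give no convergence rate or experiments. Rare defaults and the averaged budget are both used to keep the worst shift log-linear in the hidden risk. Theorem 2 also covers the smaller ball that imposes (1) at every $x$, but we do not claim optimality for that ball. The policy is designed for the worst case, and its resets may waste information in benign environments. Fixed default rates, anisotropic priors, non-Gaussian covariates and delayed outcomes remain open.

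## A Related Work

### A.1 Selective Labels and High-Dimensional Learning

Kilbertus et al. (2020) and Wei (2021) treat selective labels as a decision problem. We take the reward and discounting from Wei (2021), and the question of KL robustness from Anonymous (2026). Owen (2007) studies the rare-class limit of logistic regression, in which the rare class enters only through its mean.

Barbier et al. (2019) compute Bayes errors for generalized linear models with independent designs. Cui & Lu (2026) analyze two-stage data selection, Cui et al. (2026) optimize online selection schedules, and Singhvi et al. (2026) obtain exact Bayes regret in Gaussian bandits. Our scorecard update is a weighted Hebbian rule of the kind optimized by Kinouchi & Caticha (1992) and Van den Broeck & Reimann (1996). Here its weights come from a saddle point, and it is compared with all policies under adversarial labels.

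### A.2 Robust Learning and Control

Si et al. (2023) learn KL-robust policies from data collected before the shift. Appel & Kosoy (2025) and Kosoy & Pathak (2026) let the adversary act during learning, and bound regret against the max–min value of the true model. Robust dynamic programming assumes an observed state (Iyengar, 2005), and the partially observed model of Nakao et al. (2021) reveals nature's choice after each action.

Adversaries that cancel part of a signal appear in jamming and robust filtering (Başar, 1983; Levy & Nikoukhah, 2013). Our target $W_t$ combines promised utility (Spear & Srivastava, 1987) with control by a guide (Krasovskii & Subbotin, 1988). Lemma 8 uses the dimension-reduction idea of De et al. (2021) and Diakonikolas et al. (2021).

## B Technical Results

We use three elementary relations:
$$
D(q,\rho)\ge K(1-q,1-\rho),\qquad D\Big(\frac1{1+x},\frac1{1+y}\Big)\le K(x,y), \tag{7}
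$$
$$
x\psi=K(x,y)+y(e^\psi-1)-K(x,ye^\psi). \tag{8}
$$
The first holds because $D(q,\rho)=K(q,\rho)+K(1-q,1-\rho)$ and $K\ge0$. The second compares the Bregman divergences of $\log(1+e^t)$ and $e^t$, whose second derivatives are ordered. The third is an identity.

### B.1 The One-Period Game

Fix $(v,p)$, write $r=r(v)$, and use the notation (4). Define
$$
\lambda^\circ=e^{b+rZ+\sqrt vG},\qquad \psi=u\,(1+ps^2-2psG).
$$
For $a':\mathbb R\to[0,1]$ and $0<\tau'<\infty$, let
$$
J(a',\tau')=\mathbb Ea'-\frac{\eta+\mathbb E\,\bar\lambda\,(\varphi(\tau'a')-1)}{\tau'} .
$$

**Lemma 5.**

*(i) The profile (4) attains the minimum in (3), and (5) holds. Moreover, $0\le s\le\sqrt v$ and $e^{-v/2}\bar\lambda\le\ell\le2+e^{v/4}\bar\lambda$.*

*(ii) $H=\sup J$. If $\tau<\infty$, then*
$$
H=J(a,\tau)=\mathbb Ea-\big(\eta+\mathbb E\lambda^\circ(e^\psi-1)\big)/\tau. \tag{9}
$$

*(iii) If $\tau<\infty$, every random variable $\lambda\ge0$ with $\mathbb EK(\lambda,\lambda^\circ)\le\eta$ satisfies*
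$$
\mathbb E\,a\big[1-\lambda+p\lambda(2sG-s^2)\big]\ge H+\mathbb EK(\lambda,\lambda^\circ e^\psi)/\tau .
$$

*Proof.* We have $\varphi''>0$, $\varphi'\to\infty$ and $k(u)=\int_0^ut\varphi''(t)\,dt$. Hence $u_{\tau'}=\min(\tau',u_\infty)$, where $u_\infty$ is continuous, nonincreasing and unbounded as $z\to-\infty$. The map $\tau'\mapsto\mathbb E\bar\lambda k(u_{\tau'})$ is therefore continuous and strictly increasing from zero. Thus $\mathbb E\bar\lambda k(u)\le\eta$, with equality if $\tau<\infty$.

Substituting $\sqrt v=s(1+2pu)$ gives
$$
K(\ell,\bar\lambda)+\tfrac12\ell(\sqrt v-s)^2=\bar\lambda k(u),\qquad \ell(1-ps^2)=\bar\lambda\varphi'(u),\qquad \lambda^\circ e^\psi=\ell e^{sG-s^2/2}.
$$
So the profile is feasible, with objective $\tilde H=\mathbb E(1-\bar\lambda\varphi'(u))^+$. The quantity $1-\bar\lambda\varphi'(u)$ is nonpositive where $u=0$, zero where $0<u<\tau$, and nonnegative where $u=\tau$. Hence $\tilde H$ equals the right side of (5), and also equals $\mathbb E\,a(1-\bar\lambda\varphi'(u))$.

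Convexity gives $\varphi(\tau'a')-1\ge\tau'a'\varphi'(u)-k(u)$. Therefore
$$
J(a',\tau')\le\mathbb E\,a'(1-\bar\lambda\varphi'(u))\le\tilde H .
$$
Equality holds at $(a,\tau)$ when $\tau<\infty$. When $\tau=\infty$, the value $\tilde H=0$ is approached with $a'=0$ and $\tau'\to\infty$. Since $\mathbb E[\lambda^\circ e^\psi\mid Z]=\bar\lambda\varphi(u)$, this proves (ii) with $\tilde H$ in place of $H$. The left side of (iii) equals $\mathbb Ea-\mathbb E\lambda\psi/\tau$, so (8) proves (iii) with $\tilde H$.

It remains to show $H\ge\tilde H$, which is trivial if $\tau=\infty$. Otherwise take a feasible $(\ell',s')$ and put $\lambda=\ell'e^{s'G-s'^2/2}$. Then $\mathbb EK(\lambda,\lambda^\circ)$ is the left side of (2), and (iii) gives
$$
\tilde H\le\mathbb E\,a[1-\ell'+p\ell'(2ss'-s^2)]\le\mathbb E(1-\ell'+p\ell's'^2)^+ .
$$

Finally, $\varphi\ge e^{-v/2}$ gives the lower bound on $\ell$. If $u\le v/4$, then $\ell\le e^{v/4}\bar\lambda$. If $u>v/4$, then $ps^2\le v/(8u)\le1/2$, so $\ell\le2\bar\lambda\varphi'(u)\le2$. ∎

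**Lemma 6.** *The function $H$ is continuous and nondecreasing in $p$. It is $C^1$ on $\{H>0\}$, where $\partial_pH>0$ if $v>0$. The function $h$ is nonincreasing, with $h'<0$ where $h>0$. If $h_0>0$, then for every $v>0$ there is a $p$ with $H(v,p)>h_0$.*

*Proof.* Monotonicity in $p$ follows from (3). For finite $\tau'$, the budget $\mathbb E\bar\lambda k(u_{\tau'})$ is continuous in $(v,p,\tau')$ and strictly increasing in $\tau'$. So $\tau$ is continuous as a map into $(0,\infty]$. By (5), $H$ is continuous, and $H>0$ exactly when $\tau<\infty$.

On that set the maximizer $(a,\tau)$ of $J$ varies continuously. An increment of $H$ lies between the increments of $J$ at the maximizers for its two endpoints. Hence $H$ is $C^1$, and its derivatives are those of $J$ with $(a,\tau)$ held fixed. In particular, $\partial_pH=\mathbb E\,a\ell s^2$.

When $p=0$, a Gaussian change of variables gives
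$$
\mathbb E\,\bar\lambda\,(e^{\tau a}-1)=e^{b+\sigma^2/2}\,\mathbb E\big[e^{\tau a(Z+r)}-1\big]. \tag{10}
$$
If $h(v)>0$, the maximizer $a$ is nonincreasing and nonconstant. For this fixed $(a,\tau)$, the right side has negative derivative at every $r$. This proves the claims about $h$.

For the last claim, apply Lemma 5(iii) at $(0,0)$, with score $(rZ+\sqrt vG)/\sigma$. Let $\tau_0$ and $\lambda^*$ be the corresponding $\tau$ and $\lambda^\circ e^\psi$. Take $\lambda=\ell e^{sG-s^2/2}$, with $(\ell,s)$ from (4) at $(v,p)$ and $p>1/2$. Since $e^x\ge1+x$,
$$
1-\lambda\le(1-\ell+p\ell s^2)+\frac{\ell G^2}{4p-2}.
$$
Consequently,
$$
H(v,p)+\frac{\mathbb E\ell}{4p-2}\ge h_0+\frac{\mathbb EK(\lambda,\lambda^*)}{\tau_0}.
$$
For each $Z$, $\log\lambda^*$ is piecewise linear in $G$ with slopes $\sqrt v,0,\sqrt v$. So the minimum of $\mathbb E_GK(\ell'e^{s'G-s'^2/2},\lambda^*)$ over $\ell'\ge0$ and $s'\in[0,\sqrt v]$, which is attained, is positive. Thus $\mathbb EK(\lambda,\lambda^*)$ has a positive lower bound independent of $p$. Since $\mathbb E\ell$ is bounded, any large $p$ works. ∎

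### B.2 The Bellman Equation

**Lemma 7.** *The function $V$ of Theorem 1 exists and is unique. It satisfies $h\le\beta V\le h_0$ and $\beta V(v)=H(v,p(v))$ for all $v>0$. Where $v>0$ and $V>0$, the function $V$ is $C^2$ and $p>0$. The function $p$ is locally bounded on $(0,\sigma^2)$ and has at most one discontinuity.*

*Proof.* If $h_0=0$, then $h\equiv V\equiv0$. Otherwise, for $v>0$ and $0<y\le h_0$, put
$$
P(v,y)=\min\{p\ge0:H(v,p)\ge y\}.
$$
By Lemma 6, $P$ is finite, continuous and nondecreasing in $y$. It vanishes exactly when $y\le h(v)$, and it is $C^1$ where positive. For $y=\beta V>0$, equation (6) is equivalent to $y\ge h$ together with
$$
y'=-\beta P(v,y)/v .
$$
Extend solutions by zero after they reach zero. Monotonicity of $P$ makes the distance between two solutions nonincreasing in $v$. This proves uniqueness.

For existence, take $v_j\downarrow0$ and solve forward from $y_j(v_j)=h(v_j)$. A solution is constant while it is below the nonincreasing function $h$, so $y_j\ge h$ throughout. For $i>j$ we have $|y_i-y_j|\le h_0-h(v_j)$ on $[v_j,\sigma^2)$. The limit $y$ solves the equation wherever it is positive, and $h\le y\le h_0$ gives $y(0+)=h_0$. Where $y=0$ we also have $h=0$, so $\beta V=H(v,0)$ there.

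Suppose $y(v)=h(v)>0$ at some $v>0$. Then $y'(v)=0>h'(v)$, so $y<h$ just to the left of $v$, a contradiction. Hence $p=P(v,y)>0$ wherever $y>0$, and $y$ is $C^2$ there. Finally, $p(v)\le P(v,h_0)$, and $p$ can be discontinuous only at the first zero of $V$. ∎

### B.3 Proof of Theorem 1

The next lemma limits how strongly any acceptance rule can correlate with an unknown direction.

**Lemma 8.** *Let $f,s:\mathbb R^d\to\mathbb R$ satisfy $\mathbb Ef(X)^2\le B$ and $|s|\le\sigma$, where $X\sim N(0,I_d)$. Put $L_e=\exp(s\langle e,X\rangle-s^2|e|^2/2)$. There is an orthogonal projection $Q$, of rank at most $C\sqrt d$, such that for all $|e|\le2$,*
$$
|\mathbb Ef(L_e-1)|\le C(|Qe|+d^{-1/4}),\qquad |\mathbb Ef(L_e-1-s\langle e,X\rangle)|\le C(|Qe|^2+d^{-1/4}).
$$
*The constant $C$ depends only on $B$ and $\sigma$.*

*Proof.* Let $\mathrm{He}_j$ be the Hermite tensors and $T_j=\mathbb E[fs^j\mathrm{He}_j(X)]/j!$. For symmetric tensors $S$ we have $\mathbb E\langle\mathrm{He}_j,S\rangle^2=j!\|S\|_F^2$. Hence $\|T_j\|_F\le\sqrt B\sigma^j/\sqrt{j!}$. The Hermite generating function gives the absolutely convergent series
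$$
\mathbb Ef(L_e-1)=\sum_{j\ge1}\langle T_j,e^{\otimes j}\rangle .
$$
The second expression in the lemma is the same sum over $j\ge2$.

Define a positive semidefinite matrix by $x^\top Mx=\sum_{j\ge1}16^j\|T_j(x,\cdot)\|_F^2$. Its trace is at most $Be^{16\sigma^2}$. Let $Q$ project onto its eigenspaces with eigenvalue above $d^{-1/2}$. Then $Q$ has the stated rank, and $\|T_j(e-Qe,\cdot)\|_F\le2\cdot4^{-j}d^{-1/4}$.

Replacing $e$ by $Qe$ one argument at a time changes the $j$th term by at most $j2^{-j}d^{-1/4}$. After the replacement, that term is at most $\|T_j\|_F|Qe|^j$ in absolute value. Summing proves both bounds. ∎

**Lower bound.** If $V(v_0)=0$, reject everyone. Otherwise use Theorem 2, proved independently in B.4, and let $\alpha\to0$. The prior probability of $\Theta_d$ tends to one. For every $\theta$, relations (7) and (8) with $\psi=1$ give $\mathbb E[R\mid\theta]\ge-Ce^{|\theta|^2/2}$. This bound has bounded second moment for large $d$, so the complement of $\Theta_d$ costs only $o(1)$.

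**Upper bound.** Fix $\alpha\in(0,v_0)$ and $T>0$. Constants below may depend on them, but not on $d$, $\varepsilon$ or the policy. Put
$$
\tilde V(v)=V(\max(v,\alpha)),\qquad \tilde p(v)=p(v)\mathbf 1\{v>\alpha\},\qquad \alpha'=\alpha+h_0-h(\alpha).
$$
Then $\tilde p$ is bounded on $(0,v_0]$, and Lemma 7 gives $H(v,\tilde p(v))\le\beta\tilde V(v)+h_0-h(\alpha)$.

*Step 1: the adversary.* The cost in (2) and the objective in (3) are convex in $(\ell,\ell s)$. In these coordinates, mix the optimal profile at $(v,\tilde p(v))$ with a small fixed weight $\kappa>0$ of the nominal profile $(\bar\lambda,\sqrt v)$. Call the result $(\ell,s)$. For small enough $\kappa$, uniformly in $v\in(0,v_0]$, its cost is at most $(1-\kappa)\eta$ and
$$
\mathbb E(1-\ell+\tilde p\,\ell s^2)^+\le\beta\tilde V(v)+\alpha',\qquad 0\le s\le\sigma,\qquad |\log\ell(z)|\le C(1+|z|). \tag{11}
$$

The adversary maintains an $\mathcal H_t$-measurable pair $(\mu_t,v_t)$, starting from $(r(v_0)m_0,v_0)$. Let $n_t=\mu_t/|\mu_t|$, with $n_t=m_0$ if $\mu_t=0$. In round $t$, the functions $\ell,s$ are those for $v_t$, evaluated at $\langle n_t,x\rangle$. With $N_t=1-Y_t$, the updates are
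$$
\mu_{t+1}=\mu_t+\frac{\sqrt{v_t}}dA_t\,s\,(N_t-\varepsilon\ell)X_t,\qquad v_{t+1}=v_t\exp(-A_tN_ts^2/d).
$$
Put $e_t=(\theta-\mu_t)/\sqrt{v_t}$. For a small fixed $\delta\in(0,1/4)$, define the events
$$
\Omega=\big\{\big||\theta|-\sigma\big|\le\delta\big\},\qquad \mathcal E_t=\big\{\big||e_t|-1\big|\le\delta,\ |\langle e_t,n_t\rangle|\le\delta\big\}.
$$
Call a round *good* if both occur. The adversary plays $q_t=1/(1+\varepsilon\lambda)$, with $\lambda=\ell L_{e_t}$ in good rounds and $\lambda=\lambda_\theta$ otherwise.

We check (1). By (7), it suffices to show $\mathbb E_XK(\lambda,\lambda_\theta)\le\eta$ in good rounds. Let $\hat e$ be the normalized component of $e_t$ orthogonal to $n_t$. Then $|e_t-\hat e|\le3\delta$. Since $|\theta|$ is within $\delta$ of $\sigma$ and $r(v_t)\ge r(v_0)>0$, it follows that
$$
|\theta-r(v_t)n_t-\sqrt{v_t}\,\hat e|\le C\delta .
$$
If both errors were zero, the cost would equal the left side of (2). By (11), the cost is Lipschitz in $(\theta,e_t)$ on bounded sets, uniformly in $d$. So it is at most $(1-\kappa)\eta+C\delta$, and we choose $\delta$ to make this at most $\eta$.

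For the analysis only, replace $\lambda_\theta$ by $\ell$ on $\Omega^c$. We always have $R\le C$, and the modified reward has conditional mean at least $-C$ on $\Omega^c$. Since $\mathbb P(\Omega^c)\to0$, it suffices to bound the modified reward from above.

*Step 2: no policy learns more than $(\mu_t,v_t)$.* Let
$$
\mathcal D_t=\frac1d\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid\mathcal H_t)\,\big\|\,N(\mu_t,v_tI_d/d)\big).
$$
We claim that $\max_{t\le T/\Delta}\mathcal D_t\to0$. Expanding the Gaussian densities gives
$$
\mathcal D_t=\frac{I(\theta;\mathcal H_t)}d+\frac12\mathbb E\log\frac{v_t}{v_0}+\frac12\big(\mathbb E|e_t|^2-1\big), \tag{12}
$$
where $I$ denotes mutual information.

We use the entropy inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^F$, conditionally on $\mathcal H_t$. Under the Gaussian reference law, $e_t\sim N(0,I_d/d)$. For an $\mathcal H_t$-measurable projection $Q$ of rank at most $C\sqrt d$, the choice $F=d|Qe_t|^2/4$ gives
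$$
\mathbb E|Qe_t|^2\le4\mathcal D_t+Cd^{-1/2}. \tag{13}
$$
The reference probability of $\mathcal E_t^c$ is exponentially small in $d$. Take $F=c_1d(1+|e_t|^2)\mathbf 1_{\mathcal E_t^c}$ with $c_1>0$ small. Cauchy–Schwarz bounds its reference exponential moment by a constant, so
$$
\mathbb E\big[(1+|e_t|^2)\mathbf 1\{\text{round }t\text{ is not good}\}\big]\le C\mathcal D_t+o(1). \tag{14}
$$
Here the event $\mathcal E_t\cap\Omega^c$ contributes at most $5\,\mathbb P(\Omega^c)$.

Now consider one round. The pair $(X_t,A_t)$ is independent of $\theta$ given $\mathcal H_t$. Compare the label law with $\mathrm{Bern}(1/(1+\varepsilon\ell))$, which does not depend on $\theta$. By (7),
$$
\frac{I(\theta;\mathcal H_{t+1})-I(\theta;\mathcal H_t)}d\le\Delta\,\mathbb E\,\Pi_tK(\lambda,\ell).
$$
Write $e=e_t$ and $y=\langle e,X\rangle$. In a good round,
$$
K(\lambda,\ell)=\lambda(sy-s^2|e|^2/2)-\lambda+\ell .
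$$
The updates give
$$
|e_{t+1}|^2=\exp(A_tN_ts^2/d)\,\big|e-A_ts(N_t-\varepsilon\ell)X_t/d\big|^2 .
$$
The default probability is $\varepsilon\lambda+O(\varepsilon^2\lambda^2)$. In good rounds $\lambda,\ell,y$ have bounded moments of every order, and $|X|^2/d-1$ is $O(d^{-1/2})$ in $L^2$. Conditionally on $(\theta,\mathcal H_t)$, a good round therefore has
$$
\mathbb E\log(v_{t+1}/v_t)=-\Delta\,\mathbb E_X\Pi_t\lambda s^2+o(\Delta),
$$
$$
\mathbb E|e_{t+1}|^2-|e|^2=\Delta\,\mathbb E_X\Pi_t\big[\lambda s^2|e|^2-2(\lambda-\ell)sy+\lambda s^2\big]+o(\Delta).
$$
When these three contributions are inserted in (12), all terms containing $\lambda s$ cancel. What remains is
$$
-\Delta\,\mathbb E_X\big[\Pi_t\ell\,(L_e-1-sy)\big]+o(\Delta).
$$
Lemma 8 with $f=\Pi_t\ell$ bounds this by $C\Delta|Qe|^2+o(\Delta)$. The spectral projection $Q$ is $\mathcal H_t$-measurable.

In any other round, $\lambda$ is either $\ell$ or $\lambda_\theta$ with $|\theta|\le\sigma+1$. The same expansions then bound each contribution by $C\Delta(1+|e|^2)$. With (13) and (14), we obtain
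$$
\mathcal D_{t+1}\le(1+C\Delta)\mathcal D_t+o(\Delta).
$$
Since $\mathcal D_0=0$, the claim follows.

*Step 3: bounding the reward.* Let $R_t=A_t(Y_t-c)/d$ and $p_t=\tilde p(v_t)$. In a good round, the conditional mean of $R_t+p_t\log(v_t/v_{t+1})$ is
$$
\Delta\,\mathbb E_X\Pi_t\big[1-\ell L_e(1-p_ts^2)\big]+o(\Delta).
$$
By the first bound of Lemma 8, (13) and Step 2, replacing $L_e$ by $1$ has expected error $o(\Delta)$. Other rounds have probability $o(1)$ and conditional mean at most $C\Delta$. So (11) gives, uniformly for $t\le T/\Delta$,
$$
\mathbb E\big[R_t+p_t\log(v_t/v_{t+1})\big]\le\Delta\big(\beta\,\mathbb E\tilde V(v_t)+\alpha'+o(1)\big). \tag{15}
$$

The sequence $\log v_t$ decreases in steps of at most $\sigma^2/d$. As a function of $\log v\le\log v_0$, $\tilde p$ is bounded, compactly supported and Riemann integrable. Thus, uniformly over paths,
$$
\sum_t\big|\tilde V(v_{t+1})-\tilde V(v_t)-p_t\log(v_t/v_{t+1})\big|=o(1).
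$$
Multiply (15) by $\gamma^t$ and sum by parts, using $\tilde V\ge0$ and $\gamma^{t-1}-\gamma^t\ge\beta\Delta\gamma^t$. Later rounds satisfy $R_t\le\Delta$. We conclude that
$$
\mathbb ER\le V(v_0)+\frac{\alpha'+e^{-\beta T}}\beta+o(1)
$$
uniformly over policies. Let $T\to\infty$ and $\alpha\to0$. ∎

### B.4 Proof of Theorem 2

Fix $\theta\in\Theta_d$ and an adversary. All estimates are uniform in both. Let $\nu$ be the time at which the scorecard is frozen, and put
$$
\xi_t=\langle\theta,m_t\rangle,\qquad \omega_t=|\theta-\xi_tm_t|,\qquad \hat r_t=r(V^{-1}(W_t)).
$$
We show that the assumed alignment $\hat r_t$ does not exceed the true alignment $\xi_t$, up to a vanishing error.

*Step 1: consequences of the budget.* Condition on the past at a time $t<\nu$, and drop the index $t$. Then $\hat v\in[\alpha,v_0]$. On this interval $p$ and $\tau$ are bounded above and away from zero, and $g$ is bounded. Write $\langle\theta,X\rangle=\xi Z+\omega G$, where $Z=\langle m,X\rangle$ and $G$ is an independent standard normal.

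Let $\lambda=(1-q_t(X))/\varepsilon$ and $\lambda^\varepsilon=\lambda_\theta/(1+\varepsilon\lambda_\theta)$. By (1), (7) and (8), every test function $f$ for which the right side is finite satisfies
$$
\mathbb E\lambda f\le\eta+\mathbb E\lambda^\varepsilon(e^f-1). \tag{16}
$$
Put $S=|X-Zm|^2/d$. Apply (16) to $1+G^2/4$ and to $\sqrt d\,|S-1|/10$. This gives
$$
\mathbb E\lambda(1+G^2)\le C,\qquad \mathbb E\lambda|S-1|\le Cd^{-1/2}. \tag{17}
$$

*Step 2: the two drifts.* Primes denote values after the update and before any reset. Let $\zeta=A(1-Y)g(Z)(X-Zm)/d$ and $x=|\zeta|^2$. Then $\xi'=(\xi+\langle\theta,\zeta\rangle)/\sqrt{1+x}$, so
$$
|\xi'-\xi-\langle\theta,\zeta\rangle+\xi x/2|\le C\big(\min(x,x^2)+|\langle\theta,\zeta\rangle|\sqrt x\big),
$$
$$
(\xi'-\xi)^2\le C\big(\langle\theta,\zeta\rangle^2+\min(x,x^2)\big).
$$
These quantities vanish unless there is a default, which has probability $\varepsilon\lambda$ given $X$. On a default,
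$$
|\langle\theta,\zeta\rangle|\le C|G|/d,\qquad x\le CS/d,\qquad \min(x,x^2)\le C(d^{-2}+|S-1|/d).
$$
By (17), it follows that
$$
\mathbb E(\xi'-\xi)=\Delta\,\mathbb E\,a\lambda(\omega gG-\xi g^2/2)+o(\Delta),\qquad \mathbb E(\xi'-\xi)^2=o(\Delta).
$$

By Lemma 7, $\hat r$ is a $C^2$ function of $W$ near $[W_0,V(\alpha)]$. Its derivative is $1/\Gamma$, where $\Gamma=2\hat rp/\hat v$. Also $\beta W=H(\hat v,p)$, which we abbreviate to $H$. The increment of $W$ is $O(1/d)$ and has second moment $O(\Delta/d)$. Hence
$$
\mathbb E(\hat r'-\hat r)=\frac\Delta\Gamma\big(H-\mathbb E\,a(1-\lambda)\big)+o(\Delta),\qquad \mathbb E(\hat r'-\hat r)^2=o(\Delta).
$$

*Step 3: comparison.* The gain $g$ satisfies $\Gamma\sqrt{\hat v}\,g=2ps$ and $\Gamma\hat rg^2/2=ps^2$. Since $\hat v\ge\alpha$ and $\theta\in\Theta_d$, we have $|\omega-\sqrt{\hat v}|\le C|\xi-\hat r|+o(1)$. Let $\psi$ and $\lambda^\circ$ be as in B.1, at $(\hat v,p)$. Using (17), we obtain
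$$
\frac\Gamma\Delta\,\mathbb E\big[(\hat r'-\xi')-(\hat r-\xi)\big]\le H-\mathbb Ea+\frac{\mathbb E\lambda\psi}\tau+C|\hat r-\xi|+o(1). \tag{18}
$$
Apply (16) with $f=\psi$. Replacing $\lambda^\varepsilon$ by $\lambda^\circ$ on its right side costs at most $C|\hat r-\xi|+o(1)$. By (9), the first three terms of (18) then cancel. So the right side of (18) is at most $C|\hat r-\xi|+o(1)$.

Let $\Phi_t=\big((\hat r_t-\xi_t-d^{-1/4})^+\big)^2$. It is bounded, starts at zero, and returns to zero at every reset. The inequality $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$ gives
$$
\mathbb E\Phi_{(t+1)\wedge\nu}\le(1+C\Delta)\,\mathbb E\Phi_{t\wedge\nu}+o(\Delta).
$$
For fixed $T$ and $n=\lfloor T/\Delta\rfloor$, we conclude that $\mathbb E\Phi_{n\wedge\nu}\to0$.

*Step 4: the reward.* A reset only increases $W$. So $R_t\ge W_t-\gamma W_{t+1}$ for $t<\nu$, and on every path
$$
\sum_{t<n\wedge\nu}\gamma^tR_t\ \ge\ V(v_0)-\gamma^{n\wedge\nu}\big(h_0/\beta+o(1)\big). \tag{19}
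$$
The remaining discounted reward differs from the sum of its conditional means by a martingale of variance $O(1/d)$.

If $\nu>n$, those conditional means sum to at least $-Ce^{-\beta T}$, by (16) with $f=1$. This constant does not depend on $T$.

If $\nu\le n$, apply (16) with $f=\tau a$, where $(a,\tau)$ is the frozen rule. Each later round has conditional mean at least
$$
\Delta\Big(\mathbb Ea-\frac{\eta+e^{b+|\theta|^2/2}\,\mathbb E[e^{\tau a(Z+\xi_\nu)}-1]}\tau\Big).
$$
The bracket is nondecreasing and Lipschitz in $\xi_\nu$. By (9) and (10), it equals $h(\alpha)+o(1)$ at $\xi_\nu=r(\alpha)$. Since $\hat r_\nu\ge r(\alpha)$, it is at least $h(\alpha)-C\sqrt{\Phi_\nu}-o(1)$.

Combining both cases with (19) gives
$$
\mathbb E(V(v_0)-R)^+\le\frac{h_0-h(\alpha)}\beta+Ce^{-\beta T}+o(1).
$$
Let $T\to\infty$. The bound is $O(\alpha)$ because $h$ is $C^1$ near zero. ∎

### B.5 Proof of Proposition 3

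The restricted adversary has $\lambda\ge\lambda^\varepsilon$ pointwise. Apply (16) to $\psi^+$, and use $\lambda\psi\le\lambda^\varepsilon\psi$ on $\{\psi<0\}$. This improves the bound on $\mathbb E\lambda\psi$ by $\mathbb E[\lambda^\varepsilon(e^\psi-1-\psi)\mathbf 1\{\psi<0\}]$.

Since $p>0$ on $[v_0/2,v_0]$, the event $\{\psi<0\}$ has positive probability there. By continuity,
$$
\chi=\min_{v\in[v_0/2,\,v_0]}\ \frac1\tau\,\mathbb E\big[\lambda^\circ(e^\psi-1-\psi)\mathbf 1\{\psi<0\}\big]>0 .
$$
Take $\alpha<v_0/2$. Modify step 3 of the policy by adding $\chi\Delta\mathbf 1\{\hat v\ge v_0/2\}$ inside the parentheses. The improvement above pays for the extra term in (18), so the proof of Theorem 2 still applies. The right side of (19) now gains
$$
\chi\Delta\sum_{t<n\wedge\nu}\gamma^t\,\mathbf 1\{W_t\le V(v_0/2)\}.
$$

Before freezing, $W_{t+1}-W_t\le C\Delta+2A_t(1-Y_t)/d$. The right side is nonnegative and has mean at most $C\Delta$, with $C$ independent of $\alpha$. By Markov's inequality, there is $t_1>0$, independent of $\alpha$, such that $W_t\le V(v_0/2)$ for all $t\le t_1/\Delta$ with probability at least $1/2$.

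The expected gain is therefore at least $\chi t_1e^{-\beta t_1}/2-o(1)$. Average over the prior as in B.3, and let $\alpha\to0$. ∎

### B.6 Proof of Proposition 4

At $v=0$ we have $\varphi(u)=e^u$ for every $p$, and $u_\infty=(-\log\Lambda)^+$. So $\mathbb E\Lambda k(u_\infty)=\eta_c$, and $h_0>0$ exactly when $\eta<\eta_c$. This proves the first claim.

Assume $\eta<\eta_c$. Then $H(0,p)=h_0$, and the maximizer of $J$ at $v=0$ does not depend on $p$. Differentiate $J$ at $v=0$, using
$$
\partial_v\bar\lambda=-\frac{\bar\lambda\,(Z-\sigma)}{2\sigma},\qquad \partial_v\varphi=-\frac{pu}{1+2pu}\,\varphi .
$$
Gaussian integration by parts gives
$$
\mathbb E\Lambda(Z-\sigma)(e^u-1)=\mathbb E\Lambda e^uu'=-\sigma\,\mathbb P(0<u<\tau).
$$
Therefore
$$
2\tau\,\partial_vH(0,p)=\mathbb E\Big[\ell\frac{2pu}{1+2pu}\Big]-\mathbb P(0<u<\tau).
$$
The right side is strictly increasing in $p$ and negative at $p=0$. Since $\ell=1$ on $\{0<u<\tau\}$, it tends to $\mathbb E[\ell\mathbf 1\{u=\tau\}]>0$. So $p^*$ exists and is unique.

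Fix $\delta\in(0,p^*)$. There are $v_1\in(0,v_0)$ and $c_1>0$, independent of $\beta$, such that
$$
H(v,p^*+\delta)\ge h_0,\qquad H(v,p^*-\delta)\le h_0-c_1v\qquad(0\le v\le v_1).
$$
The first inequality gives $p(v)\le p^*+\delta$ on $(0,v_1]$. On $[v_1,v_0]$ we have $p(v)\le P(v,h_0)\le C$, independently of $\beta$. Also $h_0/\beta-V(\beta)\le(h_0-h(\beta))/\beta\le C$ for small $\beta$. Integrating $V'=-p/v$ from $\beta$ to $v_0$ gives
$$
h_0/\beta-V(v_0)\le(p^*+\delta)\log(1/\beta)+C .
$$

In particular, $\beta V(v)\ge h_0-C\beta\log(1/\beta)$ for all $v\le v_0$. The second inequality then forces $p(v)\ge p^*-\delta$ on $[C'\beta\log(1/\beta),\,v_1]$. Integrating over this interval gives
$$
h_0/\beta-V(v_0)\ge(p^*-\delta-o(1))\log(1/\beta).
$$
Letting $\delta\to0$ completes the proof. ∎
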